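# Dyadically Scaled Coordinate Descent: Optimal Diagonal Preconditioning in Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $n$, cyclic coordinate descent can be $n$ times slower than gradient descent, and rescaling the whole iterate after each step does not prevent this. We show that the loss disappears, up to logarithms, if step $t$ of a sweep rescales only the last $w$ corrections, where $w$ is the largest power of two dividing $t$. The method has no parameters and applies to smooth convex objectives with a separable regularizer. In every order, it converges at the rate of gradient descent with the *best diagonal preconditioner*, up to a factor $O(\log^2 n)$. No deterministic gradient method has this guarantee with a factor below $n^{1/3-o(1)}$. The same sweeps quickly invert an explicit matrix that is nearly as good as every diagonal preconditioner at once. This yields Nesterov's accelerated rate with the best diagonal preconditioner, again in every order. It also yields deterministic least squares solvers with cost $\widetilde O(\mathrm{nnz}\cdot\sqrt{\kappa^\star})$, where $\kappa^\star$ is the optimally scaled condition number. After a single shuffle, the two methods attain on quadratics the $1/k$ and $1/k^2$ bounds of randomized coordinate descent, up to logarithmic factors.

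## 1 Introduction

Coordinate Descent (CD) minimizes a function by adjusting one variable at a time [1]. Implementations often sweep through the variables in the order in which the data are stored, while the strongest guarantees require a fresh random index at every step.

We consider the problem

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\ F(\mathbf x)=f(\mathbf x)+h(\mathbf x),\qquad h(\mathbf x)=\sum_{i=1}^n h_i(x_i),\tag{1}$$

where $n\ge2$, $f$ is convex and differentiable, and the $h_i$ are closed, proper and convex. Throughout, $\mathbf A$ is a positive semidefinite matrix with positive diagonal such that

$$f(\mathbf x+\mathbf d)\le f(\mathbf x)+\nabla f(\mathbf x)^T\mathbf d+\tfrac12\|\mathbf d\|_{\mathbf A}^2\quad\text{for all }\mathbf x,\mathbf d,\tag{2}$$

with $\|\mathbf d\|_{\mathbf A}^2=\mathbf d^T\mathbf A\mathbf d$. The main example is $f(\mathbf x)=\frac12\mathbf x^T\mathbf A\mathbf x-\mathbf b^T\mathbf x$. The Lasso, logistic regression and the dual form of the Kaczmarz method are also covered.

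With independent random indices, the rates of CD [2, 3] and of accelerated CD [4, 5] involve only the diagonal of $\mathbf A$. For a cyclic order, the classical bounds lose a factor that grows with $n$ [6]. Sun and Ye [7] showed that cyclic CD can indeed be $n$ times slower than gradient descent and $n^2$ times slower than randomized CD. Symmetric sweeps do not help [8]. Better bounds in a fixed norm follow from triangular truncation [9, 10] or gradient extrapolation [11, 12], with step sizes set by a global constant. The ordinary method can also be repaired by drawing a new permutation for every sweep [13, 14].

Exact coordinate steps do not depend on the units of the variables. The natural benchmark for a sweep is therefore a gradient step with the best diagonal preconditioner $\mathbf D\succeq\mathbf A$. For $\mathbf A\succ\mathbf 0$ the relevant quantity is

$$\kappa^\star=\min\{\kappa:\ \mathbf D/\kappa\preceq\mathbf A\preceq\mathbf D\ \text{ for some diagonal }\mathbf D\}.$$

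This benchmark is demanding. Jacobi scaling can leave a condition number of order $(\kappa^\star)^2$, and the randomized algorithm of [15] spends $\widetilde O(\mathrm{nnz}(\mathbf A)(\kappa^\star)^{3/2})$ operations to find a nearly optimal $\mathbf D$. Here nnz counts nonzero entries and $\widetilde O$ hides logarithmic factors. Gradient methods that search for $\mathbf D$ lose a factor $\sqrt n$ [16] or meet the benchmark only asymptotically [17]. Random and greedy [18] coordinate selection do meet it, but they choose their own order. Greedy selection also needs the full gradient after every step, which costs as much as a sweep when $\mathbf A$ is given by a dense factor.

Our starting point is the Scaled Coordinate Descent (SCD) method of Rusu [19], which minimizes a quadratic over the points $\beta\mathbf x+\alpha\mathbf e_i$. The same update appears with greedy selection in [20], and as free relaxation in greedy approximation [21]. Gearhart and Koshy [22] rescale once per sweep. The rates in [19] concern independent sampling. Cyclic and reshuffled orders are among the best in its experiments, but no rate is given for them.

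In this paper we keep the two-dimensional step of SCD and move the point about which it scales. Number the coordinates in the order of the sweep. Let $w(t)$ be the largest power of two dividing $t$, and put $a(t)=t-w(t)$. Step $t$ is

$$\mathbf x^{(t)}=\mathbf x^{(a(t))}+\beta^\star\big(\mathbf x^{(t-1)}-\mathbf x^{(a(t))}\big)+\alpha^\star\mathbf e_t,\tag{3}$$

where $(\beta^\star,\alpha^\star)$ minimizes $F$. We prove that this method meets the benchmark in every order (Theorem 5), and that no deterministic gradient method does (Theorem 6). We then obtain the accelerated rate (Theorem 8), which gives linear solvers with cost $\widetilde O(\mathrm{nnz}\cdot\sqrt{\kappa^\star})$ (Corollary 9). We know of no earlier method with this bound that follows a prescribed order, and of no earlier deterministic one that works from a factor of $\mathbf A$. The indices $a(t)$ are those of a Fenwick tree [23]. The analysis combines the effect of scaling with the dyadic summation behind the Rademacher–Menshov inequality and triangular truncation [24].

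## 2 Dyadically scaled coordinate descent

We write $\ell=\lceil\log_2n\rceil+1$. The vector $\mathbf d_I$ agrees with $\mathbf d$ on the index set $I$ and is zero elsewhere. When $F$ has minimizers, $X^\star$ denotes their set and $\delta(\mathbf x)=F(\mathbf x)-\min F$.

### 2.1 Preliminaries on scaling about an anchor

A run of ordinary coordinate steps can change the gradient greatly while hardly decreasing the objective. One scaling about the start of the run excludes this.

**Proposition 1 (Scaling controls the gradient).** *Let $F(\mathbf a)<\infty$, and let $\mathbf x$ minimize $F$ on the segment $[\mathbf a,\mathbf x]$. Then*

$$\nabla f(\mathbf x)^T(\mathbf a-\mathbf x)+h(\mathbf a)-h(\mathbf x)\ge0,\tag{4}$$

*and for every $\mathbf v$,*

$$\big|(\nabla f(\mathbf a)-\nabla f(\mathbf x))^T\mathbf v\big|\le\sqrt{2(F(\mathbf a)-F(\mathbf x))}\ \|\mathbf v\|_{\mathbf A}.\tag{5}$$

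**Proof.** For $0<s\le1$ we have $F(\mathbf x)\le f(\mathbf x+s(\mathbf a-\mathbf x))+(1-s)h(\mathbf x)+sh(\mathbf a)$. Subtracting $F(\mathbf x)$, dividing by $s$ and letting $s\to0$ gives (4).

The rest is the usual cocoercivity argument [25]. The function $\psi(\mathbf y)=f(\mathbf y)-f(\mathbf x)-\nabla f(\mathbf x)^T(\mathbf y-\mathbf x)$ is nonnegative, and (4) says that $\psi(\mathbf a)\le F(\mathbf a)-F(\mathbf x)$. By (2),

$$0\le\psi(\mathbf a)+s\,(\nabla f(\mathbf a)-\nabla f(\mathbf x))^T\mathbf v+\tfrac{s^2}2\|\mathbf v\|_{\mathbf A}^2\quad\text{for all real }s.$$

This implies (5). ∎

### 2.2 The proposed algorithm

> **Algorithm 1: Dyadically Scaled Coordinate Descent**
>
> **Require:** $\mathbf x_0$ with $F(\mathbf x_0)<\infty$.
>
> For $k=1,2,\ldots$, perform one sweep:
>
> 1. Set $\mathbf x^{(0)}\gets\beta\mathbf x_{k-1}$, where $\beta\in[0,1]$ minimizes $F(\beta\mathbf x_{k-1})$.
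> 2. For $t=1,\ldots,n$, compute $\mathbf x^{(t)}$ by (3).
> 3. Set $\mathbf x_k\gets\mathbf x^{(n)}$.

We assume that the minima exist. They do if $F$ has bounded level sets or is a quadratic that is bounded below. The algorithm does not need to know a matrix satisfying (2).

Call $I_t=\{a(t)+1,\ldots,t\}$ the *window* of step $t$. The analysis uses three properties:

- **(P1)** $F(\mathbf x^{(t)})\le F(\mathbf x^{(t-1)}+\alpha\mathbf e_t)$ for every $\alpha$.
- **(P2)** $\mathbf x^{(t)}$ minimizes $F$ on the segment $[\mathbf x^{(a(t))},\mathbf x^{(t)}]$.
- **(P3)** Step $t$ changes only coordinates in $I_t$.

The first two are immediate. The third follows by induction, since $I_s\subset I_t$ for $a(t)<s<t$. All three also hold if (3) is replaced by an ordinary coordinate step followed by a minimization on the segment back to $\mathbf x^{(a(t))}$. Our results therefore cover the analogue of the safeguarded step in [19] as well.

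The *chain* of an integer $s$ consists of the positive terms of $s,a(s),a(a(s)),\ldots$. It is obtained by clearing the binary ones of $s$ from the right, and its windows partition $\{1,\ldots,s\}$.

**Proposition 2 (Cost of a sweep).** *Let $h=0$ and let $f$ be quadratic with Hessian $\mathbf A$. A sweep costs $O(\mathrm{nnz}(\mathbf A)+n\ell)$ arithmetic operations. If only a factor $\mathbf X$ with $\mathbf A=\mathbf X\mathbf X^T$ is given, it costs $O(\ell\,\mathrm{nnz}(\mathbf X))$.*

**Proof.** One product with $\mathbf A$ gives line 1 and $\mathbf g=\nabla f(\mathbf x^{(0)})$. Before step $t$, let $\mathbf d=\mathbf x^{(t-1)}-\mathbf x^{(0)}$. For the at most $\ell$ windows $I,I'$ of the chain of $t-1$, keep a table of the numbers $\mathbf g^T\mathbf d_I$ and $\mathbf d_I^T\mathbf A\mathbf d_{I'}$. Reading row $t$ once gives all the numbers $\mathbf e_t^T\mathbf A\mathbf d_I$.

By (P3), $\mathbf x^{(t-1)}-\mathbf x^{(a(t))}$ is the sum of the $\mathbf d_I$ with $I\subset I_t$, and $\mathbf x^{(a(t))}-\mathbf x^{(0)}$ is the sum of the others. The $2\times2$ problem and the next table are thus obtained by merging windows. Merging two windows costs $O(\ell)$, and a sweep has fewer than $n$ merges. The rescalings touch $\sum_tw(t)\le n\ell$ entries.

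In the factored case, also keep the sparse vectors $\mathbf X^T\mathbf d_I$. Each row of $\mathbf X$ takes part in $O(\ell)$ inner products and belongs to at most $\ell$ windows. ∎

## 3 Theoretical aspects of dyadic scaling

### 3.1 The dyadic matrix

For $0\le j\le\ell-1$, let $\mathcal P_j$ be the partition of $\{1,\ldots,n\}$ into consecutive intervals of length $2^j$, the last of which may be shorter. Let $\mathbf A^{[j]}$ be the corresponding block diagonal part of $\mathbf A$, and write

$$\|\mathbf d\|_{[j]}^2=\mathbf d^T\mathbf A^{[j]}\mathbf d=\sum_{J\in\mathcal P_j}\|\mathbf d_J\|_{\mathbf A}^2.$$

Thus $\mathbf A^{[0]}$ is the diagonal of $\mathbf A$ and $\mathbf A^{[\ell-1]}=\mathbf A$. The *dyadic matrix* of $\mathbf A$ is

$$\mathbf M=\mathcal M(\mathbf A)=\sum_{j=0}^{\ell-1}\mathbf A^{[j]}.$$

It is positive definite, has the sparsity pattern of $\mathbf A$, and depends on the order of the coordinates.

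**Proposition 3 (Properties of the dyadic matrix).**

*i) In every order, $\mathbf A\preceq\mathbf M\preceq\ell\,\mathbf D$ for every diagonal $\mathbf D\succeq\mathbf A$.*

*ii) In every order, $\mathcal M(\mathbf M)\preceq(2\ell-1)\mathbf M$.*

*iii) For a uniformly random order, with $\mathbf M$ written in the original labels, $\mathbb E\,\mathbf M\preceq\ell\,\mathbf A^{[0]}+3\mathbf A$.*

**Proof.** Every $\mathbf A^{[j]}$ is positive semidefinite, and $\|\mathbf d\|_{[j]}^2\le\sum_J\|\mathbf d_J\|_{\mathbf D}^2=\|\mathbf d\|_{\mathbf D}^2$. This gives i).

The partitions are nested, so $(\mathbf A^{[j]})^{[k]}=\mathbf A^{[\min(j,k)]}$. Hence $\mathcal M(\mathbf M)=\sum_j(2(\ell-j)-1)\mathbf A^{[j]}$, which gives ii).

For iii), let $p_j$ be the probability that two given coordinates share an interval of $\mathcal P_j$. Then $\mathbb E\,\mathbf A^{[j]}=(1-p_j)\mathbf A^{[0]}+p_j\mathbf A$. We have $p_{\ell-1}=1$, $p_j\le2^j/(n-1)$ and $2^{\ell-2}\le n-1$. Therefore $\sum_jp_j\le3$. ∎

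### 3.2 The progress of one sweep

All our upper bounds rest on the next result.

**Theorem 4 (Sweep inequality).** *Let $\mathbf x=\mathbf x^{(0)},\ldots,\mathbf x^{(n)}$ satisfy (P1)–(P3). Put $\mathbf g=\nabla f(\mathbf x)$ and $\Delta=F(\mathbf x)-F(\mathbf x^{(n)})$. Then, for every $\mathbf u$,*

$$F(\mathbf x^{(n)})-F(\mathbf u)\le2\sqrt{\ell\Delta}\ \|\mathbf u-\mathbf x\|_{\mathbf M}.\tag{6}$$

*If $h$ is positively homogeneous, then also*

$$-\mathbf g^T\mathbf u-h(\mathbf u)\le2\sqrt{\ell\Delta}\ \|\mathbf u\|_{\mathbf M}.\tag{7}$$

**Proof.** Write $\mathbf g^{(t)}=\nabla f(\mathbf x^{(t)})$ and $F_t=F(\mathbf x^{(t)})$. By (P1), $F_t$ is nonincreasing. Fix a vector $\mathbf d$.

We first compare $\mathbf g$ with the partial derivatives met during the sweep. The difference $\mathbf g^{(t-1)}-\mathbf g$ is the sum of $\mathbf g^{(s)}-\mathbf g^{(a(s))}$ over the chain of $t-1$. An index $s\ge1$ belongs to this chain exactly when $s\le t-1<s+w(s)$, that is, when $t$ lies in

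$$J_s=\{s+1,\ldots,s+w(s)\}\cap\{1,\ldots,n\}.$$

Exchanging the sums, and then using (P2) and (5), we get

$$\sum_{t=1}^n\big(g_t^{(t-1)}-g_t\big)d_t=\sum_{s=1}^{n-1}\big(\mathbf g^{(s)}-\mathbf g^{(a(s))}\big)^T\mathbf d_{J_s}\le\sum_{s=1}^{n-1}\sqrt{2(F_{a(s)}-F_s)}\ \|\mathbf d_{J_s}\|_{\mathbf A}.$$

Group the indices $s$ according to $w(s)=2^j$, where $0\le j\le\ell-2$. Within a group the windows $I_s$ are disjoint, so the decreases $F_{a(s)}-F_s$ add up to at most $\Delta$. The sets $J_s$ of the group are distinct members of $\mathcal P_j$. The Cauchy–Schwarz inequality in each group gives

$$\sum_{t=1}^n\big(g_t^{(t-1)}-g_t\big)d_t\le\sqrt{2\Delta}\ N(\mathbf d),\qquad N(\mathbf d)=\sum_{j=0}^{\ell-2}\|\mathbf d\|_{[j]}.\tag{8}$$

Next, $x_t^{(t-1)}=x_t$ by (P3). Hence (P1) and (2) give

$$F_t\le F_{t-1}+g_t^{(t-1)}d_t+\tfrac12A_{tt}d_t^2+h_t(x_t+d_t)-h_t(x_t).$$

Sum over $t$ and apply (8). Replacing $\mathbf d$ by $\theta\mathbf d$ with $\theta>0$ and dividing by $\theta$ yields

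$$-\mathbf g^T\mathbf d-\frac{h(\mathbf x+\theta\mathbf d)-h(\mathbf x)}\theta\le\frac\Delta\theta+\frac\theta2\|\mathbf d\|_{[0]}^2+\sqrt{2\Delta}\ N(\mathbf d).\tag{9}$$

By the Cauchy–Schwarz inequality and $\ell\ge2$, we also have

$$\|\mathbf d\|_{[0]}+N(\mathbf d)\le\sqrt{\ell+2}\ \|\mathbf d\|_{\mathbf M}\le\sqrt{2\ell}\ \|\mathbf d\|_{\mathbf M}.\tag{10}$$

To prove (6), take $\mathbf d=\mathbf u-\mathbf x$ and $\theta\le1$. By convexity, the left side of (9) is at least $F(\mathbf x)-F(\mathbf u)$. The infimum of $\Delta/\theta+\theta\|\mathbf d\|_{[0]}^2/2$ over $0<\theta\le1$ is at most $\Delta+\sqrt{2\Delta}\,\|\mathbf d\|_{[0]}$. Subtract $\Delta$ from both sides and use (10).

To prove (7), take $\mathbf d=\mathbf u$. A convex and positively homogeneous $h$ satisfies $h(\mathbf x+\theta\mathbf u)\le h(\mathbf x)+\theta h(\mathbf u)$. Take the infimum in (9) over all $\theta>0$ and use (10). ∎

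### 3.3 Convergence in every order

**Theorem 5 (Rates with the best diagonal preconditioner).** *Run Algorithm 1 in any order.*

*i) Suppose $h$ is positively homogeneous, for instance zero or an $\ell_1$ penalty. For every $k\ge1$, every $\mathbf u$ and every diagonal $\mathbf D\succeq\mathbf A$,*

$$F(\mathbf x_k)-F(\mathbf u)\le\frac{4\ell\,\|\mathbf u\|_{\mathbf M}^2}k\le\frac{4\ell^2\,\|\mathbf u\|_{\mathbf D}^2}k.\tag{11}$$

*ii) For general $h$, suppose that $\operatorname{dist}_{\mathbf M}(\mathbf x,X^\star)^2\le2\gamma\,\delta(\mathbf x)$ whenever $F(\mathbf x)\le F(\mathbf x_0)$. Then*

$$\delta(\mathbf x_k)\le\Big(1-\frac1{2+8\ell\gamma}\Big)^k\delta(\mathbf x_0).\tag{12}$$

*One may take $\gamma=\ell\kappa$ if $\operatorname{dist}_{\mathbf D}(\mathbf x,X^\star)^2\le2\kappa\,\delta(\mathbf x)$ holds there for some diagonal $\mathbf D\succeq\mathbf A$. For a quadratic $f$ with Hessian $\mathbf A\succ\mathbf 0$, one may take $\gamma=\ell\kappa^\star$.*

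**Proof.** Let $\mathbf x=\mathbf x^{(0)}$ be the scaled point of a sweep. For i), inequality (4) with $\mathbf a=\mathbf 0$ gives $\mathbf g^T\mathbf x+h(\mathbf x)\le0$. As in the analysis of relaxed greedy algorithms [21], this removes $\mathbf x$ from the convexity bound. By (7),

$$e:=F(\mathbf x)-F(\mathbf u)\le-\mathbf g^T\mathbf u-h(\mathbf u)\le2\sqrt{\ell\Delta}\ \|\mathbf u\|_{\mathbf M}.$$

As long as the gap remains positive, each sweep increases its reciprocal by at least $\Delta/e^2\ge1/(4\ell\|\mathbf u\|_{\mathbf M}^2)$. With Proposition 3 i), this proves (11).

For ii), assume $\delta(\mathbf x)>0$ and put $q=\Delta/\delta(\mathbf x)$. Apply (6) to the minimizer nearest to $\mathbf x$ and square. This gives $1-2q\le(1-q)^2\le8\ell\gamma q$, and (12) follows.

The choice $\gamma=\ell\kappa$ follows from Proposition 3 i). For a quadratic $f$, inequality (4) at a minimizer $\mathbf x^\star$ gives $\|\mathbf x-\mathbf x^\star\|_{\mathbf A}^2\le2\delta(\mathbf x)$. This proves the last claim. ∎

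Up to a factor $O(\ell^2)$, these are the bounds of proximal gradient descent with preconditioner $\mathbf D$. Here they hold for all $\mathbf D$ simultaneously. The versions stated with $\mathbf D$ remain valid if the order changes arbitrarily between sweeps.

**Remark 1 (Scaling about the origin is not enough).** Let $m=n-2\ge20$, $\mathbf v_i=(\cos\frac{i\pi}m,\sin\frac{i\pi}m)$ and $\mathbf z=(0,1)$. For $c>1$, consider

$$F(\mathbf x)=\tfrac12\Big\|\sum_{i=1}^mx_i\mathbf v_i-\mathbf z\Big\|_2^2+\tfrac12(x_{n-1}-c)^2+\tfrac12(x_n-c)^2,$$

started at $(0,\ldots,0,c,c)$. Since $\sum_i\mathbf v_i\mathbf v_i^T=\frac m2\mathbf I$, the matrix $\mathbf D=\operatorname{diag}(\frac m2,\ldots,\frac m2,1,1)$ gives $\kappa=1$. Algorithm 1 therefore halves the error in $O(\ell^2)$ sweeps.

An ordinary cyclic step with $i\le m$ projects the planar residual onto $\mathbf v_i^\perp$, which multiplies its norm by $\cos(\pi/m)$. After $k\le m/20$ sweeps, the relative error is still at least $1-k\pi^2/m>1/2$.

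Cyclic SCD does no better. By monotonicity, the last two coordinates stay within $1$ of $c$. Every step multiplies at least one of them by $\beta$, so $|\beta-1|\le2/(c-1)$. The new point is the ordinary coordinate step from $\beta\mathbf x$. As $c\to\infty$, the first $m$ coordinates therefore converge to those of ordinary CD over any fixed number of steps.

### 3.4 Comparison with gradient methods

The guarantee (11) is out of reach for deterministic methods that use only full gradients. This includes conjugate gradients, quasi-Newton methods and methods with adaptive coordinatewise step sizes.

**Theorem 6 (Lower bound for gradient methods).** *Let $T$ be a positive integer with $512\,\ell\,T^3\le n$, and let $\mathbf b=\mathbf 1/\sqrt n$. Consider any deterministic algorithm that evaluates $f(\mathbf x)=\frac12\mathbf x^T\mathbf A\mathbf x-\mathbf b^T\mathbf x$ and its gradient at adaptively chosen points $\mathbf y_1,\ldots,\mathbf y_{T-1}$, and returns $\mathbf y_T$. There exist $\mathbf A\succeq\mathbf I$ with $1\le A_{ii}\le2$, a diagonal $\mathbf D\succeq\mathbf A$ and a vector $\mathbf u$ with $\|\mathbf u\|_{\mathbf D}\le1$, such that*

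$$f(\mathbf y_T)-f(\mathbf u)\ge\tfrac14.$$

**Proof.** We construct $\mathbf A$ while the algorithm runs. Put $p=1/(8T)$ and $\boldsymbol\theta_0=\mathbf 0$. When $\mathbf y_t$ arrives, form the polytope

$$\big\{\boldsymbol\theta\in[0,1]^n:\ \mathbf 1^T\boldsymbol\theta=pn,\ \ \mathbf y_s^T\boldsymbol\theta=p\,\mathbf y_s^T\mathbf 1\ \text{ for }s\le t\big\},$$

which contains $p\mathbf 1$. Let $L_i=\sum_{s<t}\theta_{s,i}$, and choose a vertex $\boldsymbol\theta_t$ that minimizes $\sum_i2^{L_i}\theta_i$. Define

$$\mathbf v_t=\frac{\boldsymbol\theta_t-\boldsymbol\theta_{t-1}}{p\sqrt n},\qquad\mathbf A=\mathbf I+4T\sum_{t=1}^T\mathbf v_t\mathbf v_t^T.$$

The constraints give $\mathbf v_t^T\mathbf y_s=0$ for $s<t$. Thus $\mathbf A\mathbf y_s$ depends only on $\mathbf v_1,\ldots,\mathbf v_s$, and all queries can be answered consistently with the final matrix.

They also give $\mathbf b^T\mathbf y_T=\sum_t\mathbf v_t^T\mathbf y_T\le\frac12\|\mathbf y_T\|_{\mathbf A}$, by the Cauchy–Schwarz inequality. Hence $f(\mathbf y_T)\ge-1/8$.

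We next bound the diagonal. We have $2^\theta\le1+\theta$ on $[0,1]$, and $p\mathbf 1$ is feasible. Each round therefore multiplies $\sum_i2^{L_i}$ by at most $1+p$. The final sum is at most $2n$, so $\sum_t\theta_{t,i}\le\ell$ for every $i$. Since $(\theta-\theta')^2\le\theta+\theta'$ on $[0,1]^2$,

$$A_{ii}-1\le\frac{4T\cdot2\ell}{p^2n}=\frac{512\,\ell\,T^3}n\le1.$$

Finally, the vertex $\boldsymbol\theta_t$ has at most $t+1$ fractional entries and at most $pn$ entries equal to one. The union $S$ of the supports has size at most $n/8+T(T+1)\le n/4$, and $\mathbf A-\mathbf I$ is supported on $S\times S$. Let $D_{ii}=\|\mathbf A\|_2$ on $S$ and $D_{ii}=1$ elsewhere, and take $\mathbf u=\mathbf b_{S^c}$. Then $\mathbf D\succeq\mathbf A$, $\|\mathbf u\|_{\mathbf D}\le1$ and $f(\mathbf u)=-|S^c|/(2n)\le-3/8$. ∎

On these instances the gradient method needs $\Omega((n/\log n)^{1/3})$ gradients to reach a value that Algorithm 1 reaches in $O(\log^2n)$ sweeps, whatever the order.

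### 3.5 Shuffled orders

The vector $\mathbf u$ in (11) does not depend on the trajectory. One random order therefore serves for the entire run.

**Proposition 7 (One shuffle gives the randomized rate).** *Let $f$ be quadratic with Hessian $\mathbf A$. Fix $\mathbf x^\star\in X^\star$ and put $R=\|\mathbf x^\star-\mathbf x_0\|_{[0]}$. For a uniformly random order,*

$$\mathbb E\,\|\mathbf x^\star-\mathbf x_0\|_{\mathbf M}^2\le\ell R^2+6\,\delta(\mathbf x_0).\tag{13}$$

*If this order is used in all sweeps, $h$ is positively homogeneous and $\mathbf x_0=\mathbf 0$, then*

$$\mathbb E\Big[\sup_{k\ge1}\ k\,\delta(\mathbf x_k)\Big]\le4\ell^2R^2+24\,\ell\,\delta(\mathbf x_0).$$

*If instead each sweep uses a new order, $h=0$ and $\mathbf A\succeq\lambda\mathbf A^{[0]}$ with $\lambda>0$, then $\mathbb E\,\delta(\mathbf x_k)\le(1-\lambda/(5\ell^2))^k\,\delta(\mathbf x_0)$.*

**Proof.** Inequality (13) follows from Proposition 3 iii) and $\|\mathbf x^\star-\mathbf x_0\|_{\mathbf A}^2\le2\delta(\mathbf x_0)$. With (11), it gives the second claim.

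For the third, apply (7) with $\mathbf u=\mathbf x^\star-\mathbf x$, so that $-\mathbf g^T\mathbf u=2\delta(\mathbf x)$. This gives $\Delta\ge\delta(\mathbf x)^2/(\ell\|\mathbf u\|_{\mathbf M}^2)$. Conditionally on $\mathbf x$, we have $\mathbb E\|\mathbf u\|_{\mathbf M}^2\le(2\ell/\lambda+6)\delta(\mathbf x)\le5\ell\,\delta(\mathbf x)/\lambda$, because $\lambda\le1$ and $\ell\ge2$. Jensen's inequality completes the proof. ∎

For comparison, $kn$ steps of CD with independent uniform indices give the bounds $O((R^2+\delta(\mathbf x_0))/k)$ and $(1-\lambda/n)^{kn}\delta(\mathbf x_0)$ [2, 3].

## 4 Accelerated dyadically scaled coordinate descent

Acceleration needs a fixed norm, and we do not know the best diagonal one. By Proposition 3 i), the explicit matrix $\mathbf M$ can replace it. By Proposition 3 ii), Algorithm 1 solves problems with Hessian $\mathbf M$ quickly, however ill-conditioned $\mathbf M$ may be.

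### 4.1 The accelerated algorithm and its convergence

We now assume that $\mathbf A$ is available. The outer iteration is the accelerated proximal gradient method [25, 26], with inexact subproblems as in [27].

> **Algorithm 2: Accelerated Dyadically Scaled Coordinate Descent**
>
> **Require:** $\mathbf z_0=\mathbf x_0$ with $F(\mathbf x_0)<\infty$, and a number of iterations $K$.
>
> For $k=0,\ldots,K-1$:
>
> 1. Set $\tau_k\gets(k+2)/2$, $\rho_k\gets1/(20(k+2)^2)$ and $\mathbf y_k\gets\mathbf x_k+(\mathbf z_k-\mathbf x_k)/\tau_k$.
> 2. Define $\phi_k(\mathbf x)=f(\mathbf y_k)+\nabla f(\mathbf y_k)^T(\mathbf x-\mathbf y_k)+\frac12\|\mathbf x-\mathbf y_k\|_{\mathbf M}^2+h(\mathbf x)$.
> 3. Obtain $\mathbf x_{k+1}$ by $\lceil32\ell^2\ln(1/\rho_k)\rceil$ sweeps of Algorithm 1 on $\phi_k$, started at $\mathbf x_k$.
> 4. Set $\mathbf z_{k+1}\gets\mathbf x_k+\tau_k(\mathbf x_{k+1}-\mathbf x_k)$.
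>
> **Return** the point $\widehat{\mathbf x}$ among $\mathbf x_0,\ldots,\mathbf x_K$ with the smallest objective.

**Theorem 8 (Accelerated rate in every order).** *Algorithm 2 uses $K$ gradients and $O(K\ell^2\log(K+2))$ sweeps. In every order, for every $\mathbf u$ with $F(\mathbf u)\le F(\mathbf x_0)$,*

$$F(\widehat{\mathbf x})-F(\mathbf u)\le\frac{2(F(\mathbf x_0)-F(\mathbf u))+4\|\mathbf u-\mathbf x_0\|_{\mathbf M}^2}{(K+1)^2}.\tag{14}$$

*Here $\|\mathbf u-\mathbf x_0\|_{\mathbf M}^2\le\ell\,\|\mathbf u-\mathbf x_0\|_{\mathbf D}^2$ for every diagonal $\mathbf D\succeq\mathbf A$. If $f$ is quadratic with Hessian $\mathbf A$ and the order is shuffled once, then, with $R$ as in Proposition 7,*

$$\mathbb E\,\delta(\widehat{\mathbf x})\le\frac{4\ell R^2+26\,\delta(\mathbf x_0)}{(K+1)^2}.$$

**Proof.** The last two claims follow from Proposition 3 i) and from (13), so we prove (14). All unlabelled norms are $\mathbf M$-norms. Put $e_k=F(\mathbf x_k)-F(\mathbf u)$. We may assume that all $e_k$ are nonnegative, since otherwise (14) is trivial. Define

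$$E_k=\tfrac14(k+1)^2e_k+\tfrac12\|\mathbf z_k-\mathbf u\|^2,\qquad\bar E_k=\max_{j\le k}E_j.$$

Fix $k$, drop it from $\tau_k,\rho_k,\phi_k$, and let $\mathbf p$ minimize $\phi$. By (2), $\mathbf A\preceq\mathbf M$ and convexity,

$$F(\mathbf x)\le\phi(\mathbf x)\le F(\mathbf x)+\tfrac12\|\mathbf x-\mathbf y_k\|^2,\qquad\phi(\mathbf x)\ge\phi(\mathbf p)+\tfrac12\|\mathbf x-\mathbf p\|^2.\tag{15}$$

*The inner error.* The smooth part of $\phi$ has Hessian $\mathbf M$, so its dyadic matrix is $\mathcal M(\mathbf M)$. By Proposition 3 ii) and (15), Theorem 5 ii) applies to $\phi$ with $\gamma=2\ell-1$. Each sweep multiplies the gap by at most $1-1/(16\ell^2)$. Therefore

$$\varepsilon:=\phi(\mathbf x_{k+1})-\phi(\mathbf p)\le\rho^2\big(\phi(\mathbf x_k)-\phi(\mathbf p)\big).$$

Rearranging, and then using (15) and $e_{k+1}\ge0$, we get

$$\varepsilon\le2\rho^2\big(\phi(\mathbf x_k)-\phi(\mathbf x_{k+1})\big)\le2\rho^2\Big(e_k+\frac{\|\mathbf x_k-\mathbf z_k\|^2}{2\tau^2}\Big).$$

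By line 4, $\mathbf x_k$ is a convex combination of $\mathbf z_0,\ldots,\mathbf z_k$. Hence $\frac12\|\mathbf x_k-\mathbf z_k\|^2\le4\bar E_k$. Also $\tau^2e_k\le4E_k$, so

$$\tau^2\varepsilon\le16\rho^2\bar E_k.\tag{16}$$

*The outer recursion.* Let $\mathbf v=\mathbf x_k+(\mathbf u-\mathbf x_k)/\tau$. Then

$$\tau(\mathbf v-\mathbf y_k)=\mathbf u-\mathbf z_k,\qquad\tau(\mathbf v-\mathbf x_{k+1})=\mathbf u-\mathbf z_{k+1},\qquad F(\mathbf v)-F(\mathbf u)\le(1-1/\tau)e_k.$$

Apply (15) at $\mathbf v$ and use $\phi(\mathbf p)\ge F(\mathbf x_{k+1})-\varepsilon$. Since $\tau(\tau-1)\le(k+1)^2/4$, this gives

$$\tau^2\big(e_{k+1}+\tfrac12\|\mathbf v-\mathbf p\|^2\big)\le E_k+\tau^2\varepsilon.$$

By (15) we also have $\frac12\|\mathbf x_{k+1}-\mathbf p\|^2\le\varepsilon$, so Young's inequality gives

$$\tfrac12\|\mathbf v-\mathbf x_{k+1}\|^2\le(1+\rho)\,\tfrac12\|\mathbf v-\mathbf p\|^2+(1+1/\rho)\,\varepsilon.$$

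Now $E_{k+1}=\tau^2(e_{k+1}+\frac12\|\mathbf v-\mathbf x_{k+1}\|^2)$. The last two displays, (16) and $\rho\le1/80$ yield

$$E_{k+1}\le(1+\rho)E_k+\frac{(1+\rho)^2}\rho\,\tau^2\varepsilon\le(1+20\rho)\bar E_k.$$

Since $\prod_{k\ge0}(1+(k+2)^{-2})\le\exp(\pi^2/6-1)<2$, we obtain $E_K\le2E_0$. This implies (14). ∎

**Remark 2 (The rate is optimal).** Nesterov's tridiagonal quadratic [25, Theorem 2.1.7] has $n=2k+1$ and $\mathbf A\preceq\mathbf I$, with $\mathbf b$ a multiple of $\mathbf e_1$. It satisfies $\delta(\mathbf x)\ge3\|\mathbf x^\star\|_2^2/(32(k+1)^2)$ for all $\mathbf x$ supported on the first $k$ coordinates. Visit its coordinates in reverse order. A method that keeps each coordinate at zero until it meets a nonzero partial derivative there gains at most one coordinate per pass. Among such methods, the bound of Theorem 8 for arbitrary orders is optimal up to logarithmic factors, even if $\mathbf D$ is known.

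### 4.2 Linear systems and computational cost

**Corollary 9 (Deterministic solvers).** *Let $0<\epsilon\le1/2$. Given the stated bound $\kappa$, restarted Algorithm 2 solves each of the following problems, in any order, with $O(\sqrt\kappa\,\ell^{5/2}\log(\ell\kappa)\log(1/\epsilon))$ sweeps. Each sweep has the cost given in Proposition 2.*

*i) Let $\mathbf A\succ\mathbf 0$ be given explicitly or, as in least squares, by a factor. Suppose $\kappa^\star\le\kappa$ and $\mathbf A\mathbf x^\star=\mathbf b$. Find $\mathbf x$ with $\|\mathbf x-\mathbf x^\star\|_{\mathbf A}^2\le\epsilon\|\mathbf x^\star\|_{\mathbf A}^2$.*

*ii) Let $\mathbf X\mathbf z^\star=\mathbf b$ be a consistent system with $n$ nonzero rows. Suppose $\mathbf I/\kappa\preceq\mathbf X^T\mathbf W\mathbf X\preceq\mathbf I$ for some unknown diagonal $\mathbf W\succeq\mathbf 0$. Find $\mathbf z$ with $\|\mathbf z-\mathbf z^\star\|_2^2\le\epsilon\|\mathbf z^\star\|_2^2$.*

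**Proof.** Minimize $\frac12\mathbf x^T\mathbf A\mathbf x-\mathbf b^T\mathbf x$ from $\mathbf x_0=\mathbf 0$, with $\mathbf A=\mathbf X\mathbf X^T$ and $\mathbf z=\mathbf X^T\mathbf x$ in case ii). We first check that $\operatorname{dist}_{\mathbf M}(\mathbf x,X^\star)^2\le2\ell\kappa\,\delta(\mathbf x)$. In case i), this follows from $\mathbf M\preceq\ell\kappa\mathbf A$.

In case ii), put $\mathbf r=\mathbf z^\star-\mathbf X^T\mathbf x$, so that $\delta(\mathbf x)=\frac12\|\mathbf r\|_2^2$. The vector $\mathbf d=\mathbf W\mathbf X(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf r$ satisfies $\mathbf x+\mathbf d\in X^\star$. Since $\|\mathbf W^{1/2}\mathbf X\|_2\le1$, for every $j$ we have

$$\|\mathbf d\|_{[j]}^2=\sum_{J\in\mathcal P_j}\|\mathbf X^T\mathbf d_J\|_2^2\le\sum_{W_{ii}>0}\frac{d_i^2}{W_{ii}}=\mathbf r^T(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf r\le2\kappa\,\delta(\mathbf x).$$

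In both cases, (14) shows that a run with $K=\lceil\sqrt{18\ell\kappa}\,\rceil$ halves $\delta$. Thus $\lceil\log_2(1/\epsilon)\rceil$ runs suffice.

It remains to bound the cost of sweeps with Hessian $\mathbf M$. In the explicit case, $\mathrm{nnz}(\mathbf M)=\mathrm{nnz}(\mathbf A)$. In the factored case, a product with $\mathbf M$ costs $O(\ell\,\mathrm{nnz}(\mathbf X))$. Each window $I$ stored before step $t$ is a dyadic interval that does not contain $t$. Hence $\mathbf e_t^T\mathbf M\mathbf d_I$ is a known integer multiple of $\mathbf e_t^T\mathbf A\mathbf d_I$, and the proof of Proposition 2 applies. ∎

By part ii), a consistent system that contains a well-conditioned subsystem of full column rank can be solved deterministically in nearly linear time. The subsystem is never identified.

Knowing $\kappa$ is not essential. No run increases the objective, so one can divide the time equally among runs of lengths $1,2,4,\ldots$, at the price of another logarithmic factor.

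**Remark 3 (Blocks).** Let the variables be divided into $n$ blocks. Suppose $h$ is block separable and the diagonal blocks of $\mathbf A$ are positive definite. In (3), replace $\alpha\mathbf e_t$ by an arbitrary vector supported on block $t$. The proofs of Propositions 3 and 7 and Theorems 4, 5 and 8 are unchanged. The comparison is then with the best block diagonal preconditioner.

## 5 Conclusions

Rescaling on dyadic windows changes the worst-case behavior of cyclic coordinate descent. Each rescaling bounds the change of the gradient over a window by the decrease achieved there. As a result, a sweep makes the progress of a gradient step in the norm of the dyadic matrix, up to a logarithmic factor. That norm is nearly as good as every diagonal preconditioner, and it can be used for acceleration. The resulting rates hold in every order and cannot be matched by deterministic gradient methods.

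Our bounds are worst-case statements in exact arithmetic, and we have not optimized the constants. We do not know whether the factor $\log^2n$ is necessary, or whether the accelerated rate can be obtained for nonquadratic objectives without access to a matrix satisfying (2).
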